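# Fund Separation for the Time Consistent Behavioral Mean-Variance Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

The time consistent behavioral policy of Cui, Li, Li and Shi invests in funds that solve nonconvex problems in $n$ variables. We ask when these are the classical funds of mean-variance analysis. There are $n\ge2$ risky assets, whose returns are independent over time and are affine images of a fixed shock. The shock has a density and finite variance, and is unbounded in every direction. We call it *separating* if, for all means, covariances, cone constraints and risk aversion coefficients, every nonzero optimal fund has the largest or the smallest feasible Sharpe ratio.

We prove that a shock is separating exactly when it is spherical and its marginal satisfies an explicit differential inequality. An equivalent property is that all local minimizers in unconstrained markets are multiples of the Markowitz fund. Normal and Student $t$ shocks are separating, but among shocks with finite moments of all orders only the normal one is. When general state-dependent risk aversion is allowed, the property of local minimizers characterizes the normal and Student $t$ laws.

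**Key Words:** fund separation, time consistent behavioral portfolio policy, elliptical distribution, cone constraint.

## 1 Introduction

In the single-period model of Markowitz (1952), an investor who faces excess returns $\mathbf P$ with mean $\boldsymbol\mu$ and covariance $\Sigma$ solves
$$\min_{\mathbf u}\ \operatorname{Var}(\mathbf P'\mathbf u)-\gamma\,\mathbb E[\mathbf P'\mathbf u].$$
The solution is $\frac\gamma2\Sigma^{-1}\boldsymbol\mu$. Thus all investors hold the same *Markowitz fund* $\Sigma^{-1}\boldsymbol\mu$, in amounts determined by $\gamma$ (Tobin, 1958). With independent returns, the pre-committed multi-period policy of Li and Ng (2000) also uses only this fund. So do time consistent policies in the sense of Basak and Chabakauri (2010) when $\gamma$ is constant, or is linear in wealth as proposed by Björk, Murgoci and Zhou (2014), because each stage problem is then quadratic.

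Cui, Li, Li and Shi (2017) modeled the house money and break-even effects by
$$\gamma_t(X_t)=\gamma_t^+(X_t-\rho_t^{-1}W)_++\gamma_t^-(X_t-\rho_t^{-1}W)_-,\qquad \gamma_t^\pm\ge0. \tag{1}$$
Here $\rho_t^{-1}W$ is a discounted target and $z_\pm=\max(\pm z,0)$. Their time consistent policy uses a fund $\mathbf K_t^+$ above the target and a fund $\mathbf K_t^-$ below it. These funds minimize nonconvex functions and were computed by global search. In their numerical tables for unconstrained markets, however, the funds of each period are almost parallel. This suggests asking for which return distributions the behavioral funds are classical ones. The difficulty comes from wealth crossing the target, which does not happen in the continuous-time version of Cui, Xu and Zeng (2016).

The literature points to the elliptical distributions as the answer. Ross (1978) characterized separation for concave utilities, and Chamberlain (1983) and Owen and Rabinovitch (1983) developed the elliptical theory. Pirvu and Schulze (2012) proved separation for prospect theory investors under elliptical returns. Framstad (2011, 2026) treated wider classes of distributions, assuming only that preferences respect first-order stochastic dominance.

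These separation arguments use concavity or monotonicity of preferences. The preference over next-period wealth induced by (1) may have neither property. An investor far below the target can take so much risk later that his expected terminal wealth increases with his shortage.

In this paper we show that the answer is quite different from the elliptical class. Under the assumptions of Section 2, we give a necessary and sufficient condition for separation to hold in all markets generated by a shock, including cone constrained ones (Theorem 3.1). The condition yields a dichotomy: a separating shock is either exactly normal or has an infinite moment (Theorem 3.2). Every Student $t$ law with finite variance is separating, while the Laplace law and all nontrivial finite scale mixtures of normal laws are not. To our knowledge, fund separation for (1) has not been studied before.

The paper is organized as follows. Section 2 describes the market and the stage problems. Section 3 states the characterization and the dichotomy. Section 4 treats general state-dependent risk aversion. Section 5 shows how separation fails in specific markets, and Section 6 concludes. The proofs are in the Appendix.

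## 2 Market Setting and Problem Formulation

Let $n\ge2$. A *shock* is a random vector $\Xi$ in $\mathbb R^n$ with a density, mean zero and identity covariance, such that $\mathbf a'\Xi$ is unbounded above for every $\mathbf a\ne\mathbf 0$. It is *spherical* if its law is invariant under orthogonal maps.

A *$\Xi$-market* has $T$ periods, risk-free returns $s_t>1$, and excess returns
$$\mathbf P_t=\boldsymbol\mu_t+\mathbf C_t\Xi_t,\qquad t=0,\dots,T-1.$$
Here $\boldsymbol\mu_t\ne\mathbf 0$, the matrix $\mathbf C_t$ is invertible, and the $\Xi_t$ are independent copies of $\Xi$. The unboundedness assumption makes every such market free of arbitrage.

Wealth follows $X_{t+1}=s_tX_t+\mathbf P_t'\mathbf u_t$. The portfolio $\mathbf u_t$ lies in a convex polyhedral cone $\mathcal A_t\neq\{\mathbf 0\}$, which may depend on $t$. Period $t$ is *unconstrained* if $\mathcal A_t=\mathbb R^n$. We write
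$$\Sigma_t=\mathbf C_t\mathbf C_t',\quad \sigma_t(\mathbf v)=\|\mathbf C_t'\mathbf v\|,\quad \vartheta_t(\mathbf v)=\frac{\boldsymbol\mu_t'\mathbf v}{\sigma_t(\mathbf v)},\quad \theta_t=(\boldsymbol\mu_t'\Sigma_t^{-1}\boldsymbol\mu_t)^{1/2}.$$

A portfolio in $\mathcal A_t$ is *extreme* if it is zero, or if it maximizes or minimizes the Sharpe ratio $\vartheta_t$ over $\mathcal A_t\setminus\{\mathbf 0\}$. In an unconstrained period, the extreme portfolios are exactly the multiples of the Markowitz fund.

We now recall the recursion of Cui et al. (2017) in a compact form. For numbers satisfying
$$q^\pm>0,\qquad q^\pm\ge(m^\pm)^2, \tag{2}$$
define
$$M(z)=m^+z_++m^-z_-,\qquad Q(z)=q^+z_+^2+q^-z_-^2,$$
$$\mathcal V(Z)=\mathbb E Q(Z)-(\mathbb E M(Z))^2,$$
$$\Phi(\mathbf v;y,g)=\mathcal V(y+\mathbf P_t'\mathbf v)-g\,\mathbb E M(y+\mathbf P_t'\mathbf v). \tag{3}$$

**Proposition 2.1.** *Under (2), $\mathcal V(Z)>0$ for every square integrable $Z$ without atoms, and $\Phi(\cdot\,;y,g)$ attains its minimum on $\mathcal A_t$. If the parameters $(y,g,m^\pm,q^\pm)$ converge to a limit satisfying (2), then the minimizers stay bounded and accumulate only at minimizers of the limiting problem.*

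Proof. See Appendix A. $\square$

Put $\rho_t=\prod_{j=t}^{T-1}s_j$, $Y_t=\rho_tX_t-W$ and $g_t^\pm=\gamma_t^\pm/\rho_t$. At time $t$ the investor minimizes $\operatorname{Var}_t(X_T)-\gamma_t(X_t)\mathbb E_t[X_T]$, taking his later decisions as given.

Suppose that $\mathbb E_{t+1}[Y_T]=M(Y_{t+1})$ and $\mathbb E_{t+1}[Y_T^2]=Q(Y_{t+1})$, with parameters $m_{t+1}^\pm,q_{t+1}^\pm$. If $Y_t=0$, the optimal portfolio is zero. Otherwise write $\rho_{t+1}\mathbf u_t=|Y_t|\mathbf v$. Up to an additive constant, the objective is $Y_t^2$ times
$$\Phi_t^\pm(\mathbf v)=\Phi(\mathbf v;\pm1,g_t^\pm),$$
where the sign is that of $Y_t$.

We call the global minimizers of $\Phi_t^\pm$ on $\mathcal A_t$ the *optimal funds*. Select one, $\mathbf v_t^\pm$, for each sign and set
$$m_t^\pm=\mathbb E M(\pm1+\mathbf P_t'\mathbf v_t^\pm),\qquad q_t^\pm=\mathbb E Q(\pm1+\mathbf P_t'\mathbf v_t^\pm).$$
This recursion starts from $m_T^\pm=\pm1$, $q_T^\pm=1$, and it preserves (2). Our results hold for every selection. In the notation of Cui et al. (2017), $\mathbf K_t^\pm=\pm s_t\mathbf v_t^\pm$ and $m_t^\pm=\pm(1+a_t^\pm/\rho_t)$.

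If the last period is unconstrained, its problem is that of Markowitz, so
$$m_{T-1}^\pm=\pm1+\tfrac12g_{T-1}^\pm\theta_{T-1}^2,\qquad q_{T-1}^\pm=(m_{T-1}^\pm)^2+\big(\tfrac12g_{T-1}^\pm\theta_{T-1}\big)^2. \tag{4}$$

**Definition 2.1.** A shock $\Xi$ is *separating* if all optimal funds are extreme, in every $\Xi$-market and for all coefficients $\gamma_t^\pm\ge0$.

## 3 Characterization of Fund Separation

We first identify a regime in which every spherical shock gives the classical answer.

**Proposition 3.1.** *Let $\Xi$ be spherical and suppose that $\min(m_{t+1}^+,m_{t+1}^-)\le0$. Then all optimal funds at time $t$ are extreme. If period $t$ is unconstrained, so are all local minimizers of $\Phi_t^\pm$.*

Proof. See Appendix A. $\square$

**Remark 3.1.** The inequality $m_{t+1}^-\le0$ says that an investor in shortage at time $t+1$ does not expect to finish above the target. It holds throughout the tables of Cui et al. (2017). This is consistent with their nearly parallel funds, although their lognormal returns are not elliptical.

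Outside this regime, the shape of the distribution matters. For spherical $\Xi$, let $\xi$ be its first coordinate and let $f$ be the even density of $\xi$. Define
$$\ell(u)=\frac{\mathbb E[(\xi^2-1)1_{\{\xi>u\}}]}{\mathbb E[\xi1_{\{\xi>u\}}]}-u,\qquad \bar k(u)=\frac{\mathbb E[(u+\xi)_+]}{\mathbb E[(u+\xi)_+^2]}.$$
The function $\ell$ is odd and locally absolutely continuous. Put
$$h(u,k)=(1-uk)\big(\ell'(u)-k\ell(u)\big)+k^2 .$$

**Theorem 3.1.** *For a shock $\Xi$, the following statements are equivalent.*

*(a) $\Xi$ is separating.*

*(b) In every $\Xi$-market and for all $\gamma_t^\pm\geq0$, each $\Phi_t^\pm$ has at least one extreme global minimizer on $\mathcal A_t$.*

*(c) In every unconstrained $\Xi$-market and for all $\gamma_t^\pm\geq0$, every local minimizer of each $\Phi_t^\pm$ is a multiple of $\Sigma_t^{-1}\boldsymbol\mu_t$.*

*(d) $\Xi$ is spherical, and for almost every $u>0$,*
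$$h(u,k)\ge0\qquad\text{for all } 0\le k<\bar k(u). \tag{5}$$

Proof. See Appendix B. $\square$

Below, a Student $t$ shock means the spherical $t$ law with $\nu>2$ degrees of freedom, scaled to have identity covariance.

**Theorem 3.2.** *The normal shock and all Student $t$ shocks are separating. Every separating shock other than the normal one satisfies $\mathbb E\|\Xi\|^p=\infty$ for some finite $p$.*

Proof. See Appendix C. $\square$

**Remark 3.2.** Since $\nu$ can be arbitrarily large, no single value of $p$ works for all non-normal separating shocks.

**Remark 3.3.** For a spherical shock, portfolios with equal mean and variance have equal laws. Under (d), each stage problem therefore reduces to a search along two rays that do not depend on the investor. Without constraints, the policy is found from $2T$ one-dimensional problems, whatever the number of assets.

## 4 Extension to General State-Dependent Risk Aversion

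We now replace (1) by arbitrary Borel functions $\gamma_t:\mathbb R\to[0,\infty)$. We do not address the existence of a time consistent policy in this generality.

Call stage $t$ *regular* if the later decisions follow a Borel Markov policy whose conditional moments
$$M(y)=\mathbb E[Y_T\mid Y_{t+1}=y],\qquad Q(y)=\mathbb E[Y_T^2\mid Y_{t+1}=y]$$
satisfy $Q(y)\le C(1+y^2)$ for some constant $C$. Up to a constant, the stage objective is then (3) with these $M$ and $Q$, and with $\mathbf v=\rho_{t+1}\mathbf u_t$, $y=Y_t$ and $g=\gamma_t(X_t)$.

**Theorem 4.1.** *(i) Let $\Xi$ be normal or Student $t$. At every regular stage and every wealth level, all global minimizers on $\mathcal A_t$ are extreme. If the period is unconstrained, so are all local minimizers.*

*(ii) For every other shock, there are an unconstrained two-period market, nonnegative Lipschitz functions $\gamma_0,\gamma_1$ and an initial wealth for which the objective at time $0$ has a local minimizer that is not a multiple of the Markowitz fund.*

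Proof. See Appendix D. $\square$

Part (i) uses the known fact that Student densities are Poisson kernels of a degenerate elliptic equation (compare Caffarelli and Silvestre, 2007). Part (ii) is similar in spirit to the characterization of smoothing kernels by the behavior of extrema in Babaud et al. (1986).

## 5 Sensitivity to the Return Distribution

We first show that separation can fail for global minimizers without any constraint. The optimal fund can then be almost pure uncompensated risk.

**Proposition 5.1.** *Let $\Xi$ be spherical, with $f$ continuous at $0$ and $2f(0)<\mathbb E|\xi|$. There is $\theta^*>0$ with the following property. In every unconstrained two-period $\Xi$-market with $\theta_0\le\theta^*$, and for every $\varepsilon>0$, there are coefficients with $\gamma_t^+=\gamma_t^-$ such that every optimal fund at time $0$ is nonzero and has correlation in $(-\varepsilon,\varepsilon)$ with the Markowitz fund.*

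For spherical shocks with all moments finite, the failure can always be produced by a ban on short sales of assets with positive risk premia.

**Proposition 5.2.** *Let $\Xi$ be spherical and not normal, with finite moments of all orders. There is a $\Xi$-market with $T\le3$, $\mathcal A_0=\mathbb R_+^n$, all entries of $\boldsymbol\mu_0$ positive and all later periods unconstrained, in which for suitable $\gamma_t^\pm\geq0$ no optimal fund at time $0$ is extreme.*

Proofs. See Appendix E. $\square$

**Example 5.1 (lighter tails than normal).** Let $\Xi$ have density proportional to $\exp(-c\|\mathbf x\|^p)$. Polar coordinates and $\mathbb E\|\Xi\|^2=n$ give
$$\frac{2f(0)}{\mathbb E|\xi|}=\frac{(n-1)\,\mathbb E\|\Xi\|^{-1}\,\mathbb E\|\Xi\|^2}{n\,\mathbb E\|\Xi\|}=\frac{\Gamma(\frac{n+2}p)/\Gamma(\frac{n+1}p)}{\Gamma(\frac{n+p}p)/\Gamma(\frac{n+p-1}p)}.$$
By strict log-convexity of $\Gamma$, this is less than one when $p>2$. Hence Proposition 5.1 applies however close $p>2$ is to the normal value $2$.

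**Example 5.2 (Laplace).** Multiply a standard normal vector by the square root of an independent unit exponential variable. Then $f(u)=e^{-\sqrt2|u|}/\sqrt2$, and $\ell(u)=u/(1+\sqrt2u)$ for $u>0$. At $u=2\sqrt2$ and $k=2/(5u)$ we get $h(u,k)=-1/250$. Since $k<u/(1+u^2)<\bar k(u)$, condition (5) fails near this point.

**Example 5.3 (perturbations).** Add to a Student $t$ density a small, smooth, compactly supported radial function that preserves mass and covariance. Then $\ell$ and $\ell'$ change only on a bounded interval, and by uniformly small amounts. By (12) below, the unperturbed $h$ is bounded away from zero on compact sets. So (5) persists, and there are separating shocks besides those of Theorem 4.1(i). By Theorem 3.2, every nonzero perturbation of this kind destroys separation for the normal density.

## 6 Conclusions

For the behavioral risk aversion (1), elliptical returns do not guarantee fund separation. Within the markets of Section 2, separation under all cone constraints is equivalent to sphericity together with (5). It requires either normal returns or an infinite moment. When it holds, the global search for the funds becomes one-dimensional.

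We have not characterized the shocks for which separation holds when only *global* minimizers in *unconstrained* markets are considered. For that weaker property, condition (d) is sufficient, sphericity is necessary (Step 4 of Appendix B), and Proposition 5.1 gives a further obstruction.

## Appendix

### Appendix A: The Proofs of Propositions 2.1 and 3.1

*Proof of Proposition 2.1.* Both terms in
$$\mathcal V(Z)=\mathbb E[Q(Z)-M(Z)^2]+\operatorname{Var}M(Z)$$
are nonnegative. Choose one of the half-lines $z>0$, $z<0$ that $Z$ visits with positive probability. If $M$ vanishes there, the first term is positive. Otherwise $M(Z)$ is not constant, and the second term is positive.

By homogeneity,
$$\mathcal V(y+\mathbf P_t'\mathbf v)=\|\mathbf v\|^2\,\mathcal V\big(y/\|\mathbf v\|+\mathbf P_t'\mathbf v/\|\mathbf v\|\big).$$
By continuity and compactness of the unit sphere, the last factor is bounded away from zero for large $\|\mathbf v\|$, locally uniformly in the parameters. The other term of $\Phi$ grows at most linearly. Thus $\Phi$ is jointly continuous and locally uniformly coercive, which gives the remaining assertions. $\square$

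For spherical $\Xi$, the variable $y+\mathbf P_t'\mathbf v$ has the law of $x+r\xi$, where $(x,r)=(y+\boldsymbol\mu_t'\mathbf v,\sigma_t(\mathbf v))$. So the objective (3) equals
$$\Psi(x,r)=\mathcal V(x+r\xi)-g\,\mathbb E M(x+r\xi).$$
The next lemma does not use the form of $M$ and $Q$.

**Lemma A.1.** *Let $\Xi$ be spherical. Suppose that a non-extreme $\mathbf v$ is a global minimizer on $\mathcal A_t$, or a local minimizer in an unconstrained period. Then its image $(x,r)$ is a local minimizer of $\Psi$ on $\mathbb R\times(0,\infty)$.*

*Proof.* A cone containing a non-extreme portfolio has dimension at least two, so $\mathcal A_t\setminus\{\mathbf 0\}$ is connected. The feasible Sharpe ratios thus fill an interval, and the image of $\mathcal A_t$ is a sector with $(x,r)$ in its interior. This proves the first case.

In the second case, $\boldsymbol\mu_t$ and $\Sigma_t\mathbf v$ are linearly independent. Hence $\mathbf v\mapsto(x,r)$ is a submersion at $\mathbf v$, and it maps neighborhoods of $\mathbf v$ onto neighborhoods of $(x,r)$. $\square$

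*Proof of Proposition 3.1.* By Lemma A.1, it suffices to prove that
$$\Psi\text{ has a stationary point with }r>0\ \Longrightarrow\ g>0,\ m^+>0,\ m^->0. \tag{6}$$
At such a point put $Z=x+r\xi$, $\lambda=2\mathbb EM(Z)+g$ and $\phi=Q-\lambda M$. Since $Z$ has no atoms, we may differentiate under the expectation. Stationarity gives $\mathbb E\phi'(Z)=\mathbb E[\xi\phi'(Z)]=0$, and hence
$$\mathbb E[(Z-z_0)\phi'(Z)]=0\qquad\text{for every }z_0 .$$
Taking $z_0=0$ yields $2\mathcal V(Z)=g\,\mathbb EM(Z)$. Therefore $g$, $\mathbb EM(Z)$ and $\lambda$ are positive, and so is at least one of $m^\pm$.

If $m^+>0\ge m^-$, take $z_0=\lambda m^+/(2q^+)$. Then $\phi'(z)$ has the sign of $z-z_0$ for all $z\neq0$, which contradicts the displayed identity. The case $m^->0\ge m^+$ is symmetric. $\square$

### Appendix B: The Proof of Theorem 3.1

In Steps 1–3, $\Xi$ is spherical.

**Step 1: Reduction to a ratio.** For $j=0,1,2$ put
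$$A_j(u)=\mathbb E[|u+\xi|^j1_{\{u+\xi>0\}}],\qquad B_j(u)=\mathbb E[|u+\xi|^j1_{\{u+\xi<0\}}]=A_j(-u).$$
These functions are positive. For $\alpha,\beta>0$ define
$$N=A_1+\alpha B_1,\qquad S=(A_2+\beta B_2)^{1/2}.$$

Suppose that $g,m^\pm>0$, and take $\alpha=m^-/m^+$ and $\beta=q^-/q^+$. Then
$$\Psi(ru,r)=r^2V(u)-grm^+N(u),\qquad V=q^+S^2-(m^+N)^2>0.$$
For fixed $u$, the minimum is attained at $r(u)=gm^+N/(2V)$. Its value is
$$-\frac{g^2}4\,\frac{R^2}{1-R^2},\qquad R=\frac{m^+N}{\sqrt{q^+}\,S}\in(0,1).$$
We obtain two facts.

**(F1)** The point $(ru,r)$, with $r>0$, is a local minimizer of $\Psi$ if and only if $r=r(u)$ and $u$ is a local maximizer of $N/S$.

**(F2)** As $g_t^\pm\to\infty$, the optimal funds at time $t$ are eventually nonzero. Their Sharpe ratios accumulate only at maximizers of $N/S$ over the set of feasible Sharpe ratios.

To obtain (F2), use
$$\Phi(g\mathbf v;\pm1,g)=g^2\,\Phi(\mathbf v;\pm1/g,1) \tag{7}$$
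and Proposition 2.1. In the limiting problem $\Phi(\cdot\,;0,1)$ we have $u=\vartheta_t(\mathbf v)$, and the minimum is negative.

**Step 2: A Wronskian identity.** For $j=1,2$ we have $A_j'=jA_{j-1}$ and $B_j'=-jB_{j-1}$. Also $A_0'=-B_0'=f$ and
$$A_0+B_0=1,\qquad A_1-B_1=u,\qquad A_2+B_2=1+u^2.$$
All identities involving $f$ or $\ell'$ hold at every Lebesgue point of $f$.

Let $G=\mathbb E[\xi1_{\{\xi>u\}}]$ and $L=\mathbb E[(\xi^2-1)1_{\{\xi>u\}}]=(u+\ell)G$. Then $G'=-uf$ and $L'=(1-u^2)f$. By symmetry of $\xi$,
$$B_1=G-uB_0,\qquad B_2=L-2uG+(1+u^2)B_0.$$
In particular $G=A_1B_0+A_0B_1$. Define $D=A_2B_1+A_1B_2>0$, so that $D'=A_0B_2-A_2B_0$. Substituting, and differentiating $L/G$, gives
$$D=(1+u\ell)G,\qquad D'=(\ell-u)G,\qquad 1+\ell'=(1+u\ell)f/G. \tag{8}$$

Since $N''=(1+\alpha)f$ and $N-uN'=(1+\alpha)G$, we have
$$GN''=f\,(N-uN').$$
The bilinear expressions for $G$, $D$ and $D'$ give
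$$D(A_0+\beta B_0)=G(A_2+\beta B_2)+D'(A_1-\beta B_1).$$
With $k=S'/S=(A_1-\beta B_1)/(A_2+\beta B_2)$, this reads $S''/S+k^2=(G+kD')/D$.

The function $\Omega=(N'S-NS')/G$ is locally absolutely continuous and has the sign of $(N/S)'$. The two differential equations give
$$\Omega'=\frac{NS}{G}\left[(1-uk)\frac fG+k^2-\frac{G+kD'}D\right].$$
By (8), the bracket multiplied by $D/G$ is
$$(1-uk)(1+\ell')+(1+u\ell)k^2-1-k(\ell-u)=h(u,k).$$
Hence
$$\Omega'(u)=\frac{N(u)S(u)}{D(u)}\,h\big(u,k(u)\big). \tag{9}$$

For fixed $u$, the map $\beta\mapsto k$ is a decreasing bijection from $(0,\infty)$ onto
$$I(u)=(-B_1/B_2,\ A_1/A_2)=(-\bar k(-u),\ \bar k(u)).$$
It sends $\beta=1$ to $u/(1+u^2)$.

**Step 3: (d) implies (a), (b) and (c).** Taking $k=0$ in (5) gives $\ell'\ge0$, so $\ell\ge0$ on $(0,\infty)$. Thus $h(u,k)\ge0$ also for almost every $u>0$ and all $k<0$. Since $h(-u,-k)=h(u,k)$, we have $h(u,\cdot)\ge0$ on $I(u)$ for almost every real $u$. By (9), $\Omega$ is nondecreasing.

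Suppose that $\Omega$ is constant on an interval $J$, which we may assume avoids $0$. With $w=1+u\ell>0$, we have
$$h(u,z)=wz^2-w'z+\ell'.$$
For almost every $u\in J$, this quadratic is nonnegative on the open interval $I(u)$ and vanishes at $k(u)\in I(u)$. So it equals $w(z-k(u))^2$.

Comparing linear coefficients gives $k=w'/(2w)$. Thus $S^2/w$ is constant on $J$. Evaluating at $z=1/u$, where $h=u^{-2}$, gives $w(1-uk)^2=1$. Therefore $(S-uS')^2=S^2/w$ is constant, and $S''=0$ on $J$. But the Cauchy–Schwarz inequality gives
$$S^3S''=(A_0+\beta B_0)(A_2+\beta B_2)-(A_1-\beta B_1)^2>0,$$
a contradiction.

So $\Omega$ is strictly increasing, and $N/S$ has no local maximizer. By (6) and (F1), $\Psi$ has no local minimizer with $r>0$. Lemma A.1 gives (a) and (c), and (a) implies (b).

It remains to show that each of (b) and (c) implies (d). We use the following consequence of (4). If $\alpha\ge0$ and $\beta>\alpha^2$, then in a two-period market whose last period is unconstrained, the choice
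$$\theta_1=\frac{1+\alpha}{\sqrt{\beta-\alpha^2}},\qquad g_1^+=0,\qquad g_1^-=\frac{2(1+\alpha)}{\theta_1^2} \tag{10}$$
gives $(m_1^+,m_1^-,q_1^+,q_1^-)=(1,\alpha,1,\beta)$.

**Step 4: Sphericity is necessary.** Under (b) or (c), every stage problem in an unconstrained market has a global minimizer on the Markowitz line. Use (10) with $(\alpha,\beta)=(0,1)$, so that $M(z)=z_+$ and $Q(z)=z^2$. Take $\mathbf P_0=\theta\mathbf a+\Xi$, with $\theta>0$ and $\|\mathbf a\|=1$.

Let $g_0^+\to\infty$. By (7) and Proposition 2.1, the function
$$\mathbb E[(\mathbf P_0'\mathbf v)^2]-\big(\mathbb E(\mathbf P_0'\mathbf v)_+\big)^2-\mathbb E(\mathbf P_0'\mathbf v)_+$$
has a global minimizer of the form $c\mathbf a$. Its minimum is negative, so $c\ne0$.

Differentiate at $c\mathbf a$ in a direction $\mathbf b\perp\mathbf a$. The first term contributes zero, and we obtain
$$\mathbb E\big[\mathbf b'\Xi\;1_{\{c(\theta+\mathbf a'\Xi)>0\}}\big]=0.$$
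Since $\mathbb E[\mathbf b'\Xi]=0$, it follows for either sign of $c$ that $\mathbb E[\mathbf b'\Xi\,1_{\{\mathbf a'\Xi>-\theta\}}]=0$. Varying $\theta$, and replacing $\mathbf a$ by $-\mathbf a$, yields
$$\mathbb E[\mathbf b'\Xi\mid\mathbf a'\Xi]=0\qquad\text{whenever }\mathbf b\perp\mathbf a.$$
This is Eaton's (1986) criterion for sphericity. Indeed, it makes the tangential derivatives of the characteristic function vanish on every sphere about the origin, and these spheres are connected.

**Step 5: Inequality (5) is necessary.** Suppose that $\Xi$ is spherical and (5) fails. Then $h(u_0,k_0)<0$ for some Lebesgue point $u_0>0$ of $f$ and some $k_0\in I(u_0)$. With the partial moments evaluated at $u_0$, put
$$\alpha=\frac{A_0-k_0A_1}{B_0+k_0B_1},\qquad \beta=\frac{A_1-k_0A_2}{B_1+k_0B_2}. \tag{11}$$
Both are positive, because $k_0\in I(u_0)$, $A_1^2\le A_0A_2$ and $B_1^2\le B_0B_2$.

At $u_0$ we have $N'/N=S'/S=k_0$. By (9), $\Omega(u_0)=0>\Omega'(u_0)$. Thus $u_0$ is a strict local maximizer of $N/S$.

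As rational functions of $k_0$, $\beta$ has degree one and $\alpha^2$ has degree two. After a small change of $k_0$ we may therefore assume $\beta\ne\alpha^2$. The substitution $(u,\alpha,\beta)\mapsto(-u,1/\alpha,1/\beta)$ multiplies $N/S$ by a constant. So, allowing $u_0<0$, we may assume $\beta>\alpha^2$. Choose the last period by (10).

*Failure of (c).* Take any unconstrained first period, and let $\pm$ be the sign of $u_0$. Choose $g_0^\pm$ so that $r(u_0)=1/|u_0|$. Since $n\ge2$, there is $\mathbf v$ with $\boldsymbol\mu_0'\mathbf v=0$ and $\sigma_0(\mathbf v)=1/|u_0|$. By (F1), it is a local minimizer of $\Phi_0^\pm$. It is not extreme.

*Failure of (b).* Choose a compact interval $J\not\ni0$, with $u_0$ in its interior, on which $u_0$ is the only maximizer of $N/S$. Write its endpoints as $\theta$ and $\theta\cos\delta$, with $0<\delta<\pi/2$. In terms of the standard basis, put $\mathbf a_1=\mathbf e_1$ and $\mathbf a_i=\mathbf e_1\cos\delta+\mathbf e_i\sin\delta$ for $i\ge2$. Let
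$$P_0^i=\mathbf a_i'(\theta\mathbf e_1+\Xi_0),\qquad \mathcal A_0=\mathbb R_+^n.$$
The Sharpe ratio of $\mathbf v$ is $\theta$ times the cosine of the angle between $\sum_iv_i\mathbf a_i$ and $\mathbf e_1$. Hence the feasible Sharpe ratios fill exactly $J$. By (F2), no optimal fund at time $0$ is extreme when $g_0^\pm$ are large. $\square$

### Appendix C: The Proof of Theorem 3.2

Let $c=0$ for the normal law and $c=1/(\nu-2)$ for the Student law. In both cases $f$ satisfies Pearson's equation
$$\big((1+cu^2)f\big)'=-(1+c)uf.$$
So $G=(1+cu^2)f/(1+c)$, and $((1+c)uG)'=(1-u^2)f=L'$. Both $(1+c)uG$ and $L$ vanish at $0$, so they are equal. Thus $\ell(u)=cu$ and
$$h(u,k)=c(1-uk)^2+k^2\ge0. \tag{12}$$
These shocks are separating by Theorem 3.1.

For the second assertion, by Theorem 3.1 it is enough to prove the following stronger statement.

**Lemma C.1.** *Let $\Xi$ be spherical. Suppose that for almost every $u>0$ we have $h(u,k)\ge0$ for all $0\le k<u/(1+u^2)$. Then $\Xi$ is normal or has an infinite moment.*

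*Proof.* Taking $k=0$ shows that $\ell$ is nondecreasing. If $\ell\equiv0$, then (8) gives $f=G$ almost everywhere, and so $G'=-uG$. Hence $\xi$ is normal. A spherical law is determined by its marginal, so $\Xi$ is normal.

Otherwise $\ell\ge c_0>0$ on some interval $[u_1,\infty)$ with $u_1\ge1$. There the choice $k=u^{-1}-u^{-3/2}$ is allowed. It gives
$$\ell'\ge k\ell-\frac{k^2}{1-uk}\ge(u^{-1}-u^{-3/2})\ell-u^{-3/2}.$$
Consequently
$$(\log\ell)'\ge u^{-1}-(1+c_0^{-1})u^{-3/2}.$$
The last term is integrable at infinity, so $\ell(u)\ge c_1u$ on $[u_1,\infty)$ for some $c_1>0$. By (8),
$$\frac{D'}D=\frac{\ell-u}{1+u\ell}\ge-\frac1\ell\ge-\frac1{c_1u}.$$
Thus $D(u)\ge c_2u^{-1/c_1}$ on this interval, with $c_2>0$. On the other hand, for $u\ge1$ and $p\ge3$,
$$D(u)=(1+u^2)B_1+uB_2=\mathbb E[(\xi-u)_+(1+u\xi)]\le2u^{3-p}\,\mathbb E|\xi|^p.$$
Therefore $\mathbb E|\xi|^p=\infty$ for $p>3+1/c_1$. $\square$

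### Appendix D: The Proof of Theorem 4.1

*(i)* Let $c$ be as in Appendix C, and put
$$\mathcal L=\partial_x^2+c\,\partial_r^2-(1+c)r^{-1}\partial_r .$$
For $\psi\in C_c^\infty(\mathbb R)$, Pearson's equation and integration by parts give $\mathcal L\,\mathbb E\psi(x+r\xi)=0$. Hence $\mathcal L$ annihilates the kernel $r^{-1}f((z-x)/r)$ for every $z$.

Let $\bar M(x,r)=\mathbb EM(x+r\xi)$ and $\bar Q(x,r)=\mathbb EQ(x+r\xi)$. Since $M^2\le Q\le C(1+z^2)$, we may differentiate the kernel under the integrals. So $\bar M$ and $\bar Q$ are smooth for $r>0$, and $\mathcal L\bar M=\mathcal L\bar Q=0$. They are also real analytic in $x$, because the kernel extends holomorphically to a strip with comparable modulus. For $\Psi=\bar Q-\bar M^2-g\bar M$ we obtain
$$\mathcal L\Psi=-2(\bar M_x^2+c\bar M_r^2)\le0.$$

Suppose that $\Psi$ has a local minimizer with $r>0$. We apply the strong minimum principle (Protter and Weinberger, 1967, Chapters 2 and 3).

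- If $c>0$, the operator is locally uniformly elliptic, and a supersolution is constant near an interior local minimizer.
- If $c=0$, then $\Psi$ is a supersolution of the heat equation with time $r^2/2$. It is constant on the part of a small rectangle that precedes the minimizer in time.

In both cases $\Psi$ is constant on a nonempty open set. There $\bar M_x=0$, and therefore $\bar Q_x=0$. By analyticity, $\bar Q(\cdot,r)$ is constant on $\mathbb R$ for some $r>0$.

However, $\mathbb E(y+\mathbf P_j'\mathbf v)^2\ge y^2/(1+\theta_j^2)$ for all $\mathbf v$. Iterating gives $Q(y)\ge y^2\prod_{j>t}(1+\theta_j^2)^{-1}$, so $\bar Q(\cdot,r)$ is unbounded. This contradiction and Lemma A.1 prove (i).

*(ii)* If $\Xi$ is not spherical, Step 4 of Appendix B supplies a two-period example of the form (1). So let $\Xi$ be spherical, and neither normal nor Student $t$.

We claim that some even $\psi\in C_c^\infty(\mathbb R)$ satisfies
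$$\mathbb E[\xi\psi'(\xi)]=0,\qquad \mathbb E\psi''(\xi)>0,\qquad\mathbb E[\xi^2\psi''(\xi)]>0. \tag{13}$$
Suppose not. As $\psi$ ranges over the even test functions satisfying the first condition, the pairs $(\mathbb E\psi'',\mathbb E[\xi^2\psi''])$ form a subspace of $\mathbb R^2$ that misses the open positive quadrant. This subspace is orthogonal to some $(a,b)\ne(0,0)$ with $a,b\ge0$. Thus there is $\kappa\in\mathbb R$ with
$$\mathbb E[(a+b\xi^2)\psi''(\xi)]=\kappa\,\mathbb E[\xi\psi'(\xi)]$$
for all even test functions. For odd ones both sides vanish.

It follows that the distribution $((a+bz^2)f)'+\kappa zf$ is constant. Being odd, it is zero. There are three cases.

- If $a=0$, then $f$ is a multiple of a power of $|z|$, which cannot be a probability density on $\mathbb R$.
- If $b=0$, then $f$ is normal.
- If $a,b>0$, then $f\propto(a+bz^2)^{-1-\kappa/(2b)}$. This is a Student density, with $\nu>2$ because the variance is finite.

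Each case is excluded, which proves the claim.

Put $\bar\psi(x,r)=\mathbb E\psi(x+r\xi)$. This function is $C^2$ and even in $x$. By (13), its gradient vanishes and its Hessian is positive definite at $(0,1)$.

Take $T=2$, $Y_0=0$, $\gamma_0\equiv1$ and a constant $C>\sup|\psi|$. Let
$$\gamma_1(X_1)=2\theta_1^{-2}\sqrt{C+\psi(Y_1)}.$$
Solving the last period gives
$$M(y)=y+\sqrt{C+\psi(y)},\qquad Q(y)=M(y)^2+\theta_1^{-2}(C+\psi(y)).$$
As $\theta_1\to0$, we have $\theta_1^2\Psi\to C+\bar\psi$ locally uniformly. So $\Psi$ has local minimizers tending to $(0,1)$. For a fixed unconstrained first period and small $\theta_1$, these are images of non-extreme portfolios. By continuity, those portfolios are local minimizers of the stage objective. $\square$

### Appendix E: The Proofs of Propositions 5.1 and 5.2

*Proof of Proposition 5.1.* For $\alpha=\beta=1$,
$$\frac{N(u)}{S(u)}=\frac{\mathbb E|u+\xi|}{\sqrt{1+u^2}}=\mathbb E|\xi|+\big(f(0)-\tfrac12\mathbb E|\xi|\big)u^2+o(u^2).$$
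Choose $\theta^*$ so that $0$ is the only maximizer on $[-\theta^*,\theta^*]$.

By (4), as $g_1^+=g_1^-\to\infty$, both $m_1^\pm$ become positive and $(\alpha,\beta)\to(1,1)$. Fix these coefficients so large that all maximizers of $N/S$ on $[-\theta_0,\theta_0]$ lie in $(-\varepsilon\theta_0,\varepsilon\theta_0)$.

By (F2), for large $g_0^+=g_0^-$ every optimal fund $\mathbf v$ is nonzero and satisfies $|\vartheta_0(\mathbf v)|<\varepsilon\theta_0$. Its correlation with the Markowitz fund is $\vartheta_0(\mathbf v)/\theta_0$. $\square$

*Proof of Proposition 5.2.* By Lemma C.1, the pair in Step 5 of Appendix B can be chosen with $u_0>0$ and $k_0<u_0/(1+u_0^2)$. Then (11) gives $\beta>1$, and as before we may assume $\beta\ne\alpha^2$.

Use the no-shorting first period of Step 5, without reflecting $u_0$. Then $J\subset(0,\infty)$, so all entries of $\boldsymbol\mu_0$ are positive. If $\beta>\alpha^2$, the last period (10) completes the example.

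Now let $1<\beta<\alpha^2$. The ratio $N/S$ is larger at $u_0$ than at both endpoints of $J$, and this persists under small changes of $(\alpha,\beta)$. By (F2), it suffices to find two later periods for which $m_1^\pm>0$ and $(m_1^-/m_1^+,q_1^-/q_1^+)$ is arbitrarily close to $(\alpha,\beta)$.

Take $T=3$ and $g_2^\pm=2/\theta_2$. By (4), the continuation functions for time $1$ tend to $M(z)=z$ and $Q(z)=2z^2$ as $\theta_2\to0$. The limiting problems at time $1$ are strictly convex. After the variance is minimized for a given mean $x$, they reduce to
$$\min_x\ \frac{2(x\mp1)^2}{\theta_1^2}+x^2-g_1^\pm x.$$
Their solutions give
$$m_1^\pm=\frac{g_1^\pm\theta_1^2\pm4}{2\theta_1^2+4},\qquad q_1^\pm=2(m_1^\pm)^2+\frac{2(m_1^\pm\mp1)^2}{\theta_1^2}.$$

Put $\zeta=\sqrt{(\beta-1)/(\alpha^2-\beta)}$. For large $\theta_1$, nonnegative $g_1^\pm$ can be chosen so that $m_1^+=\zeta/\theta_1$ and $m_1^-=\alpha\zeta/\theta_1$. Then $m_1^-/m_1^+=\alpha$, and as $\theta_1\to\infty$,
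$$\frac{q_1^-}{q_1^+}\longrightarrow\frac{1+\alpha^2\zeta^2}{1+\zeta^2}=\beta.$$
Fix $\theta_1$ large. Then take $\theta_2$ small and apply Proposition 2.1. $\square$

## References

Babaud, J., Witkin, A. P., Baudin, M. and Duda, R. O. (1986). Uniqueness of the Gaussian kernel for scale-space filtering. *IEEE Transactions on Pattern Analysis and Machine Intelligence* 8, 26–33.

Basak, S. and Chabakauri, G. (2010). Dynamic mean-variance asset allocation. *Review of Financial Studies* 23, 2970–3016.

Björk, T., Murgoci, A. and Zhou, X. Y. (2014). Mean-variance portfolio optimization with state-dependent risk aversion. *Mathematical Finance* 24, 1–24.

Caffarelli, L. and Silvestre, L. (2007). An extension problem related to the fractional Laplacian. *Communications in Partial Differential Equations* 32, 1245–1260.

Chamberlain, G. (1983). A characterization of the distributions that imply mean-variance utility functions. *Journal of Economic Theory* 29, 185–201.

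Cui, X., Li, X., Li, D. and Shi, Y. (2017). Time consistent behavioral portfolio policy for dynamic mean-variance formulation. *Journal of the Operational Research Society* 68. arXiv:1408.6070.

Cui, X., Xu, L. and Zeng, Y. (2016). Continuous time mean-variance portfolio optimization with piecewise state-dependent risk aversion. *Optimization Letters* 10, 1681–1691.

Eaton, M. L. (1986). A characterization of spherical distributions. *Journal of Multivariate Analysis* 20, 272–276.

Framstad, N. C. (2011). Portfolio separation with α-symmetric and pseudo-isotropic distributions. Memorandum 12/2011, Department of Economics, University of Oslo.

Framstad, N. C. (2026). Weighted selection from elliptical distributions: a stochastic representation and an application to portfolio separation. arXiv:2610.11822.

Li, D. and Ng, W.-L. (2000). Optimal dynamic portfolio selection: multiperiod mean-variance formulation. *Mathematical Finance* 10, 387–406.

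Markowitz, H. (1952). Portfolio selection. *Journal of Finance* 7, 77–91.

Owen, J. and Rabinovitch, R. (1983). On the class of elliptical distributions and their applications to the theory of portfolio choice. *Journal of Finance* 38, 745–752.

Pirvu, T. A. and Schulze, K. (2012). Multi-stock portfolio optimization under prospect theory. *Mathematics and Financial Economics* 6, 337–362.

Protter, M. H. and Weinberger, H. F. (1967). *Maximum Principles in Differential Equations.* Prentice-Hall.

Ross, S. A. (1978). Mutual fund separation in financial theory: the separating distributions. *Journal of Economic Theory* 17, 254–286.

Tobin, J. (1958). Liquidity preference as behavior towards risk. *Review of Economic Studies* 25, 65–86.
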